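# Condensation of Losses in Spectral Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral risk is non-smooth where training losses tie. We determine which losses tie at the minimizer, and how this affects stochastic optimization, for regression with Gaussian features in dimension proportional to the sample size. There is a phase transition. On one side, ties form small clusters with Borel-distributed sizes, and unsmoothed LSVRG converges linearly to a vanishing error. On the other, a positive fraction of all losses become exactly equal, and LSVRG stalls at constant error. The superquantile is always on the second side. The main tool is a finite-sample Gaussian comparison inequality that holds for every convex loss and every measurable event.

## 1 Introduction

Spectral risk, or $L$-risk, minimization is the problem

$$
\min_{w\in\mathbb R^d}\Big[\mathcal R(w):=\sum_{i=1}^n\sigma_i\,\ell_{(i)}(w)+\frac\mu2\|w\|^2\Big],\tag{1}
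$$

where $\ell_{(1)}\le\dots\le\ell_{(n)}$ are the sorted training losses and $\sigma_1\le\dots\le\sigma_n$ are nonnegative weights summing to one.

Mehta et al. (2022) proposed the LSVRG algorithm for (1). They proved linear convergence once the objective is smoothed with a parameter of order $n$. Without smoothing, they observed linear convergence for the extremile and the exponential spectral risk measure (ESRM), but not for the superquantile. As an explanation, they suggested that the losses may be distinct at the minimizer. The guarantee of Mehta et al. (2024a, Proposition 2) for the unsmoothed problem assumes the same.

It has remained unknown whether this hypothesis holds, and what separates the easy spectra from the hard ones. We answer both questions for Gaussian regression with $d/n\to\gamma$.

In Sec. 2, we prove the comparison inequality and use it to find the limiting law of the ties. Every non-uniform spectrum produces order $n$ ties, so the hypothesis fails. In Sec. 3, we show that LSVRG is governed instead by whether the ties *condense* into a cluster of size proportional to $n$. In Sec. 4, we compute the critical value of $\gamma$ for every bounded spectrum under Gaussian noise. Sec. 5 concludes.

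**Related work.** Mehta et al. (2024a,b) obtain linear rates for smoothed spectral risks. For the unsmoothed problem, Ge and Jiang (2024) give a sublinear primal-dual method and report failures of LSVRG, and Ge et al. (2026) give a Newton method. Zhou and Yuan (2026) study the statistics of spectral risk minimizers in fixed dimension.

High-dimensional convex regression has been analyzed by leave-one-out arguments (El Karoui et al., 2013), message passing (Donoho and Montanari, 2016), and the convex Gaussian min-max theorem (Thrampoulidis et al., 2018). Bu et al. (2021) and Hu and Lu (2022) treat sorted *penalties*. The equations in our Prop. 2 have the form familiar from this literature, and our uniqueness proof follows the Hilbert space approach of Bellec and Koriyama (2023). These methods typically approximate the residual vector up to a Euclidean error $o(\sqrt n)$. That does not determine the clusters of ties, which depend on gaps of order $1/n$.

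Our comparison inequality comes from a computation of Kac–Rice type. Maillard et al. (2020) and Asgari et al. (2025) used such computations for smooth separable risks, and the argument is also related to conic integral geometry (Amelunxen et al., 2014). The local model for the ties is the one-dimensional sticky gravitational gas, whose clusters were studied by Giraud (2005) and Vysotsky (2008).

## 2 Spectral Risk Minimizers

**Notation.** A *spectrum* is a bounded non-decreasing probability density $s$ on $(0,1)$. We set $\sigma_i=\int_{(i-1)/n}^{i/n}s$, $s_i=n\sigma_i$ and $\bar s=\sup s$. The derivative $s'$ exists almost everywhere. "With high probability" (whp) means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

**Assumption 1.** The losses are $\ell_i(w)=\frac12(y_i-x_i^\top w)^2$ with $y_i=x_i^\top w^\circ+\varepsilon_i$ and $\|w^\circ\|=b$. The $x_i$ are i.i.d. $N(0,I_d)$. The $\varepsilon_i$ are independent of them and i.i.d., with a fixed density and finite variance. We have $d/n\to\gamma\in(0,\infty)$, and either $\mu>0$, or $\mu=0$ and $\gamma<1$.

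With $\Phi(z):=\frac12\sum_i s_i|z|_{(i)}^2$, the objective is $\mathcal R(w)=\frac1n\Phi(y-Xw)+\frac\mu2\|w\|^2$. Its minimizer $\hat w$ is almost surely unique (Appx. B).

**Gaussian domination.** The first result requires no smoothness, separability or asymptotics.

**Theorem 1.** *Let $X\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1)$ entries, and let $\zeta$ be an independent random vector with values in an open set. Let $\Psi(x;\zeta)$ be finite, jointly continuous and convex in $x\in\mathbb R^n$. Let $\mu\ge0$, and suppose that the minimizers of $\Psi(Xw;\zeta)+\frac\mu2\|w\|^2$ almost surely form a nonempty bounded set.*

*Then, on a possibly larger probability space, there are unit vectors $\theta,\omega$, a minimizer $\hat w=\|\hat w\|\theta$, and a subgradient $\hat u=\|\hat u\|\omega\in\partial\Psi(X\hat w;\zeta)$ with $X^\top\hat u+\mu\hat w=0$, such that $g:=X\theta+\sqrt d\,\omega$ satisfies*

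$$
\mathbb P\big((\zeta,g)\in B\big)\le2\sqrt{\pi d}\;\,\mathbb P\big((\zeta,\mathbf G)\in B\big)\quad\text{for every Borel set }B,\tag{2}
$$

*where $\mathbf G\sim N(0,I_n)$ is independent of $\zeta$.*

*Proof sketch.* For smooth $\Psi$, the density of $X\theta$ is bounded by a Gaussian density times a polynomial in a curvature matrix $K\succeq0$. The map $X\theta\mapsto g$ is injective, and its Jacobian $\det(I+\sqrt dK)$ bounds that polynomial term by term. The resulting inequality does not involve $\Psi$, so it survives non-smooth limits. See Appx. A. ∎

Corrected residuals such as $g$ are known to be approximately Gaussian in weaker senses (e.g., Bellec and Shen, 2022). Inequality (2) says that *any* property failing with probability $o(d^{-1/2})$ for a Gaussian vector holds whp for $g$, however discontinuous that property is.

The order $\sqrt d$ is optimal. For ordinary least squares with $n=d+1$, the variable $\|g\|^2-d$ is $\chi^2_2$, whereas $\|\mathbf G\|^2$ fluctuates on the scale $\sqrt d$.

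**Limiting losses.** For $\alpha,\tau>0$, let $V=\varepsilon+\alpha G$ with $G\sim N(0,1)$ independent of $\varepsilon$. Let $F$ and $Q$ be the CDF and quantile function of $|V|$, and define

$$
\kappa=1+\tau s,\qquad f=\frac Q\kappa,\qquad m=\operatorname*{arg\,min}_{\tilde m\text{ non-decreasing}}\int_0^1\kappa\,(\tilde m-f)^2,\qquad J(v)=\operatorname{sign}(v)\,m(F(|v|)).
$$

**Proposition 2.** *Under Asm. 1, the equations*

$$
1-\mathbb EJ'(V)=\gamma-\mu\tau,\qquad \gamma\alpha^2=\mathbb E\,(V-J(V))^2+\mu^2\tau^2b^2/\gamma\tag{3}
$$

*have a unique solution $(\alpha,\tau)\in(0,\infty)^2$. In probability, $\|\hat w-w^\circ\|\to\alpha$, and the empirical law of the residuals $y-X\hat w$ converges in the Wasserstein distance $W_2$ to the law of $J(V)$.*

In particular, the training $L$-risk tends to $\frac12\int sm^2$ and the test $L$-risk to $\frac12\int sQ^2$. From now on, $(\alpha,\tau)$ denotes the solution of (3) unless stated otherwise.

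**Ties.** A *cluster* is a maximal set of examples with exactly the same loss at $\hat w$. Let $N_k$ be the number of clusters of size $k$. Define

$$
S(t)=\int_0^t\kappa\,(f-m),\qquad \mathcal O=\{t:S(t)>0\},\qquad \beta(t)=\frac{\tau s'(t)\,Q(t)}{\kappa(t)\,Q'(t)}.
$$

The open set $\mathcal O$ is where the isotonic regression pools values. Almost everywhere outside it, $0\le\beta\le1$.

**Theorem 3.** *Let Asm. 1 hold.*

*(a) For each interval $[t_1,t_2]\subset\mathcal O$, whp all losses with ranks in $[nt_1,nt_2]$ are exactly equal.*

*(b) For each $k\ge1$, in probability,*

$$
\frac{N_k}n\to\int_{(0,1)\setminus\mathcal O}(1-\beta)\,\frac{(k\beta)^{k-1}e^{-k\beta}}{k!}\,dt,
\qquad
\frac{\#\{\text{distinct losses}\}}n\to\int_{(0,1)\setminus\mathcal O}(1-\beta)\,dt.
$$

*The last limit is less than one unless $s$ is constant.*

*Proof sketch.* The residuals are exactly the proximal map of $\Phi$ applied to a vector to which Thm. 1 applies. This proximal map is an isotonic regression. Near rank $nt$, its input looks like a random walk with increments $\mathrm{Exp}(1)-\beta(t)$. The block probabilities of this walk are proportional to volumes of permutahedra. See Appx. C. ∎

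Thus cluster sizes at level $t$ follow the Borel distribution, the total progeny of a branching process with $\mathrm{Poisson}(\beta(t))$ offspring. This suggests two phases:

- The problem is **dispersed** if $s$ is absolutely continuous and $\operatorname{ess\,sup}\beta<1$.
- The problem is **condensed** if $\mathcal O\neq\emptyset$, that is, if $f$ is not non-decreasing.

Since $f'=(1-\beta)Q'/\kappa$, the phases are mutually exclusive. If $f$ is non-decreasing, the increments of $\log\kappa$ are at most those of $\log Q$, which forces $s$ to be absolutely continuous. A spectrum with a jump is therefore condensed for all $\gamma$, $\mu$ and noise distributions in Asm. 1.

## 3 Stochastic Optimization Algorithms

**LSVRG algorithm.** Sort the losses at $w$, breaking ties arbitrarily, and give the example of rank $k$ the weight $\lambda_i=s_k$. We call

$$
\mathcal G(w)=\frac1n\sum_i\lambda_i\nabla\ell_i(w)+\mu w
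$$

a *sorted gradient*. It is the subgradient returned by automatic differentiation.

We study the unsmoothed LSVRG that Mehta et al. (2022) use in practice. An epoch starts at $\bar w$, computes $\lambda$ and $\mathcal G(\bar w)$, and makes $n$ steps

$$
w\leftarrow w-\eta\big[\lambda_i(\nabla\ell_i(w)-\nabla\ell_i(\bar w))+\mu(w-\bar w)+\mathcal G(\bar w)\big]
$$

with independent uniform indices $i$. Each loss has smoothness $\|x_i\|^2\asymp n$, so the natural learning rate is $\eta=h/n$.

**LSVRG analysis.** Let $w_k$ be the iterate after $k$ epochs. Write $\mathrm{gap}_k=\mathbb E\,\mathcal R(w_k)-\mathcal R(\hat w)$, with the expectation over the indices only.

**Theorem 4.** *Under Asm. 1, there are $c,C,h_0>0$ such that the following statements hold whp, for all $w$, all initial points and all $k$.*

*(a) In the dispersed phase, there are data-dependent $\delta_n\to0$ in probability such that $\|\mathcal G(w)\|^2\le C(\|w-\hat w\|^2+\delta_n)$. For $0<h\le h_0$,*

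$$
\mathrm{gap}_k\le C(1-ch)^k\|w_0-\hat w\|^2+C\delta_n .
$$

*If the noise is centered Gaussian and $s\in C^1[0,1]$, one can take $\delta_n=(\log n/n)^2$.*

*(b) In the condensed phase, $\|\mathcal G(w)\|\ge c$. For every fixed $h>0$,*

$$
\mathrm{gap}_k+\mathrm{gap}_{k+1}\ge c\min(h,1)^2 .
$$

*Proof sketch.* In the dispersed phase, a weighted residual is nearly a Lipschitz function of the residual, so $\mathcal R$ behaves like a smooth function.

In the condensed phase, the optimal dual weights on a large cluster are a nontrivial average of permutations, which no single sorting can approximate. By (3), the large clusters contain fewer than $d$ examples. The feature vectors therefore cannot cancel the discrepancy. See Appx. D. ∎

**Time complexity.** In the dispersed phase, LSVRG reaches any accuracy $\epsilon\ge2C\delta_n$ from a bounded initial point in $O(n\log(1/\epsilon))$ gradient evaluations. This is the rate of SVRG for least squares, and it needs no smoothing. In the condensed phase, the error with a fixed $h$ stays bounded away from zero on at least every other epoch.

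## 4 Examples

Let the noise be centered Gaussian. Let $Q_0$ be the quantile function of $|N(0,1)|$, let $\varphi$ be the normal density, and put $\chi=Q_0/Q_0'=2Q_0\,\varphi(Q_0)$. Define

$$
\frac1{\tau_c}=\operatorname*{ess\,sup}\,(s'\chi-s)_+,\qquad
\Theta(\tau)=\mu\tau+\int_0^1Q_0^2\,\frac{\tau s}{1+\tau s},\qquad
\gamma_c=\Theta(\tau_c).
$$

We set $\tau_c=0$ if $s$ is not absolutely continuous, and read $\Theta(\infty)$ as a limit.

**Corollary 5.** *The problem is dispersed if $\gamma<\gamma_c$ and condensed if $\gamma>\gamma_c$.*

*Proof.* Here $Q$ is a multiple of $Q_0$, so $\beta=\tau s'\chi/\kappa$ does not depend on $\alpha$. Hence $f$ is non-decreasing exactly when $\tau\le\tau_c$. In that case $1-\beta\ge(1-\tau/\tau_c)/(1+\tau\bar s)$, and Stein's identity turns the first equation in (3) into $\Theta(\tau)=\gamma$.

The function $\Theta$ is continuous and increasing, so $\gamma>\gamma_c$ forces $\tau>\tau_c$. If $\gamma<\gamma_c$, choose $\tau<\tau_c$ with $\Theta(\tau)=\gamma$. The second equation is then linear in $\alpha^2$. It has a positive solution because $\int Q_0^2(\tau s/\kappa)^2<\gamma$. By uniqueness, this is the solution of (3). ∎

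The threshold depends on neither the signal strength nor the noise variance. Tab. 1 follows from $\chi(t)<t$, from $\chi(t)/t\to1$ as $t\to0$, and from $\max\chi=\sqrt{2/(\pi e)}$.

| Risk | Parameter | Phase |
|---|---|---|
| $q$-superquantile, $s\propto\mathbb 1_{[q,1]}$ | $0<q<1$ | always condensed |
| $r$-extremile, $s\propto t^{r-1}$ | $1\le r\le2$ | always dispersed |
| | $r>2$ | transition at $\gamma_c$ |
| $\rho$-ESRM, $s\propto e^{\rho t}$ | $0<\rho\le\sqrt{\pi e/2}\approx2.07$ | always dispersed |
| | $\rho>\sqrt{\pi e/2}$ | transition at $\gamma_c$ |

*Table 1: Phases under Gaussian noise. In the two rows with a transition, $0<\tau_c<\infty$.*

The main experiments of Mehta et al. (2022) use $q=1/2$, $r=2$ and $\rho=1$. The table separates these three risks in the same way as their convergence plots. It also shows that a smooth spectrum can condense if it is steep enough.

## 5 Discussion

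In this model, ties are abundant for every non-uniform spectrum, and their condensation decides whether sorting and reweighting works. The limiting statements concern Gaussian features and the squared loss, although Thm. 1 covers all convex losses. Thm. 4 leaves the critical case open, and its lower bound does not apply to primal-dual methods. Extending the results to non-Gaussian features, and Thm. 1 to general regularizers, are natural next steps.

# Appendix

Appxs. A–D prove Thm. 1, Prop. 2, Thm. 3 and Thm. 4, in that order.

For vectors $z,u\in\mathbb R^n$, we write $(z,u)\rightsquigarrow(Z,U)$ if the empirical law of the pairs $(z_i,u_i)$ converges in $W_2$ to the law of $(Z,U)$. We prove convergence in probability by the subsequence criterion. That is, we pass to a subsequence on which the countably many convergences already established hold almost surely, and then argue deterministically.

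## A Proof of Gaussian Domination

Put $\varrho=\sqrt d$. In Steps 1–3, we fix $\zeta$ and assume that $\mu>0$, that $\Psi$ is smooth and strongly convex, and that $\nabla\Psi(0)\ne0$.

**Step 1: line search.** For $\xi$ in the half-space $\mathcal H=\{\xi:\langle\xi,\nabla\Psi(0)\rangle<0\}$, let $a(\xi)>0$ minimize $\Psi(a\xi)+\mu a^2/2$, and set $u(\xi)=\nabla\Psi(a\xi)$. Then

$$
\langle u,\xi\rangle=-\mu a<0.\tag{4}
$$

By the implicit function theorem, $a$, $\omega=u/\|u\|$ and $\nu=-\langle\omega,\xi\rangle>0$ are smooth functions of $\xi$.

Let $H=\nabla^2\Psi(a\xi)$. Differentiating (4) in a direction $\dot\xi\perp\omega$ gives $\dot a=-a\,\xi^\top H\dot\xi/(\xi^\top H\xi+\mu)$. Therefore

$$
\dot u=a\Big(H-\frac{H\xi\xi^\top H}{\xi^\top H\xi+\mu}\Big)\dot\xi .
$$

The matrix in parentheses is positive semidefinite. The derivative $D\omega$ maps $\mathbb R^n$ into $\omega^\perp$, and it follows that its restriction $K$ to $\omega^\perp$ is symmetric and positive semidefinite. Hence $g(\xi)=\xi+\varrho\,\omega(\xi)$ satisfies

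$$
\det Dg=\det(I+\varrho K),\qquad\|g\|^2=\|\xi\|^2-2\varrho\nu+\varrho^2.\tag{5}
$$

The map $g$ is injective. To see this, fix $g=g(\xi)$ and consider the convex cone $\{(x',a'):\|x'-a'g\|\le a'\varrho\}$, which contains $(a\xi,a)$. On this cone,

$$
\langle u,x'\rangle\ge a'(\langle u,g\rangle-\varrho\|u\|)=-\mu aa'.
$$

By convexity and (4),

$$
\Psi(x')+\tfrac\mu2a'^2\ge\Psi(a\xi)+\tfrac\mu2a^2+\tfrac\mu2(a-a')^2.
$$

So $(a\xi,a)$ is the unique minimizer of a strictly convex function over a set determined by $g$.

**Step 2: the law of $X\theta$.** Almost surely $X^\top\nabla\Psi(0)\neq0$, so $\hat w\ne0$. With $\theta=\hat w/\|\hat w\|$ and $\xi=X\theta$, we have $\xi\in\mathcal H$, $\|\hat w\|=a(\xi)$ and $X^\top\omega=-\nu\theta$.

Locally, choose smooth orthonormal frames $B_1(\theta)$ of $\theta^\perp$ and $B_2(\xi)$ of $\omega(\xi)^\perp$. Then

$$
X=\xi\theta^\top+B_2WB_1^\top,\qquad W\in\mathbb R^{(n-1)\times(d-1)},\qquad\|X\|_F^2=\|\xi\|^2+\|W\|_F^2.
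$$

The parameters $(\xi,\theta,W)$ have total dimension $nd$. To find the Jacobian, write $\dot\theta=B_1\vartheta$ and differentiate the identities $X\theta=\xi$, $B_1^\top X^\top\omega=0$ and $B_2^\top XB_1=W$:

$$
\begin{aligned}
\dot X\theta&=\dot\xi-B_2W\vartheta,\\
B_1^\top\dot X^\top\omega&=-W^\top B_2^\top D\omega\,\dot\xi-\nu\vartheta,\\
B_2^\top\dot XB_1&=\dot W+\text{terms in }(\dot\xi,\vartheta).
\end{aligned}
$$

The left sides are orthonormal coordinates of $\dot X$. Block elimination gives the absolute Jacobian $\det(\nu I+W^\top KW)$, with $K$ written in the frame $B_2$. By the area formula, $\xi$ has a density at most

$$
|\mathbb S^{d-1}|\,(2\pi)^{-(d-1)/2}\,\varphi_n(\xi)\;\mathbb E_W\det(\nu I+W^\top KW),
$$

where $\varphi_n$ is the $N(0,I_n)$ density and $W$ is now standard Gaussian.

**Step 3: comparison.** Let $e_k(K)\ge0$ be the $k$-th elementary symmetric polynomial of the eigenvalues of $K$. A $k\times k$ standard Gaussian determinant has second moment $k!$. Expanding in principal minors and using the Cauchy–Binet formula gives

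$$
\begin{aligned}
\mathbb E_W\det(\nu I+W^\top KW)
&=\frac{(d-1)!}{\varrho^{d-1}}\sum_{k=0}^{d-1}\frac{(\varrho\nu)^{d-1-k}}{(d-1-k)!}\,\varrho^ke_k(K)\\
&\le\frac{(d-1)!}{\varrho^{d-1}}\,e^{\varrho\nu}\det(I+\varrho K).
\end{aligned}
$$

By (5), the density of $\xi$ is at most $M_d\,\varphi_n(g(\xi))\det Dg(\xi)$, where

$$
M_d=\frac{|\mathbb S^{d-1}|\,(d-1)!\,e^{d/2}}{(2\pi d)^{(d-1)/2}}
=\frac{2^{(d+1)/2}\,\Gamma(\frac{d+1}2)\,e^{d/2}}{d^{(d-1)/2}}\le2\sqrt{\pi d}.
$$

Here we used the duplication formula and the bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$. Since $g$ is injective, a change of variables proves (2).

**Step 4: general losses.** Mollify $\Psi$ in $x$ at scale $1/j$, add $\|x\|^2/j$, and replace $\mu$ by $\mu+1/j$. Add also a deterministic linear term of norm at most $1/j$, chosen so that the gradient at zero is almost surely nonzero. This is possible because a distribution has only countably many atoms.

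The new objectives are convex and converge locally uniformly to the original one. Their minimizers $w_j$ and gradients $u_j$ are therefore almost surely bounded in $j$. Hence the tuples $(X,\zeta,w_j,u_j,\theta_j,\omega_j)$ are tight, and we take a weak limit.

By Skorokhod's representation and joint continuity, the subgradient inequality and all the stated identities hold in the limit. Inequality (2) passes to the limit for open sets, and then to Borel sets by outer regularity. ∎

## B Convergence of the Residuals

The function $\Phi(z)$ is the maximum of $\frac12\sum_i\lambda_iz_i^2$ over the permutahedron generated by $(s_i)$. Its subgradients are the vectors $u_i=\lambda_iz_i$ with $\lambda$ a maximizer. For these,

$$
\Phi(z')\ge\Phi(z)+\langle u,z'-z\rangle+\tfrac12\textstyle\sum_i\lambda_i(z_i'-z_i)^2.\tag{6}
$$

Also $\langle u,z\rangle=2\Phi(z)\ge\|z\|^2$, so $\|z\|\le\|u\|\le\bar s\|z\|$.

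Let $\hat z=y-X\hat w$. Let $\hat u\in\partial\Phi(\hat z)$, with weights $\hat\lambda$, satisfy the optimality condition $X^\top\hat u=n\mu\hat w$. Then (6) gives

$$
\mathcal R(w)-\mathcal R(\hat w)\ge\frac1{2n}\sum_i\hat\lambda_i\big(x_i^\top(w-\hat w)\big)^2+\frac\mu2\|w-\hat w\|^2.\tag{7}
$$

If $\mu=0$, then almost surely $\hat u\neq0$ and any $d$ rows of $X$ are linearly independent. Thus $\hat\lambda$ has more than $d$ positive entries. So $\hat w$ is unique in both cases.

We use the standard description of isotonic regression by the greatest convex minorant (Robertson et al., 1988, Ch. 1): $S\ge0$, $S(1)=0$, and $m$ is constant on each component of $\mathcal O$. Almost everywhere outside $\mathcal O$ we have $S'=0$, and therefore

$$
m=f,\qquad m'=(1-\beta)\,Q'/\kappa.\tag{8}
$$

**Lemma 6.** *For any $\alpha,\tau>0$, the map $J$ is odd, non-decreasing and 1-Lipschitz, with $|J(v)|\ge|v|/(1+\tau\bar s)$. If $v\rightsquigarrow V$ and $\tau_n\to\tau$, then $\|\operatorname{prox}_{\tau_n\Phi}(v)-J(v)\|=o(\sqrt n)$, where $J$ acts coordinatewise.*

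*Proof.* Both $\Phi$ and its conjugate are invariant under signed permutations. So $z=\operatorname{prox}_{\tau_n\Phi}(v)$ and $v-z$ have the same signs and the same ordering of magnitudes as $v$.

Completing the square shows that $m_i:=|z|_{(i)}$ is the isotonic regression of $f_i:=|v|_{(i)}/\kappa_i$ with weights $\kappa_i:=1+\tau_ns_i$. Regard $|v|_{(i)}$, $\kappa_i$ and $m_i$ as step functions $Q^n$, $\kappa^n$ and $m^n$. Adding the variational inequalities for $m^n$ and $m$, and using $\kappa^n\ge1$, gives

$$
\|m^n-m\|_{L^2}\le\|Q^n-Q\|_{L^2}+\|(\kappa^n-\kappa)m\|_{L^2}\to0.
$$

The functions $m^n$ and $Q^n-m^n$ are nonnegative and non-decreasing, and $Q^n\le(1+\tau_n\bar s)m^n$. These properties pass to the limit and give the claims about $J$. Finally, $J(Q^n)\to J(Q)=m$ in $L^2$. ∎

**Lemma 7.** *Let $u\in\partial\Phi(z)$ and $(z,u)\rightsquigarrow(Z,U)$. Let $F_Z$ be the CDF of $|Z|$. Then $U=Z\,s(F_Z(|Z|))$ almost surely on the event that $|Z|$ is not an atom of its law.*

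*Proof.* The weight $\lambda_i$ lies between the smallest and largest $s_k$ over the ranks $k$ of the coordinates tied with $i$. If $|z_i|$ tends to a continuity point $x$ of $F_Z$, these ranks divided by $n$ tend to $F_Z(x)$. On the event in question, $F_Z(|Z|)$ has no atoms, so it is almost surely a continuity point of $s$. ∎

**Lemma 8.** *The system (3) has at most one solution.*

*Proof.* Given a solution, put $p=\mu\tau b/\gamma$ and $a^2=\mathbb E(V-J(V))^2/\gamma$. Then $\alpha^2=p^2+a^2$. Also $a>0$, because $\int\kappa m=\int Q$ rules out $m=Q$.

Realize $V=\varepsilon+pG_1+aG_2$ with independent standard normals $G_1,G_2$. Set $Z=J(V)$, $U=(V-Z)/\tau$, $\Lambda=U/Z$ and $\Omega=U/\|U\|$, with norms and inner products in $L^2$. Stein's identity and (3) give

$$
Z=\varepsilon+pG_1+a(G_2-\sqrt\gamma\,\Omega),\quad
\langle U,G_1\rangle=\mu(b-p),\quad
\langle U,G_2\rangle=\sqrt\gamma\|U\|-\mu a.
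$$

Realize a second solution, marked with primes, on the same $(\varepsilon,G_1,G_2)$. Apply (6) in both directions to the proximal points of i.i.d. samples of $(V,V')$. Add the two inequalities and pass to the limit by Lem. 6:

$$
\begin{aligned}
0&\ge\langle U,Z'-Z\rangle+\langle U',Z-Z'\rangle+\tfrac12\mathbb E\,\Lambda(Z-Z')^2\\
&=\mu(p-p')^2+\mu(a-a')^2+\sqrt\gamma\,(a'\|U\|+a\|U'\|)(1-\langle\Omega,\Omega'\rangle)+\tfrac12\mathbb E\,\Lambda(Z-Z')^2.
\end{aligned}
$$

Every term is nonnegative and so vanishes. Thus $\Omega=\Omega'$ and $p=p'$, both being zero when $\mu=0$. Moreover $(a-a')(G_2-\sqrt\gamma\,\Omega)=0$ on $\{U\neq0\}$.

Given $V$, the variable $\Omega$ is constant, while $G_2$ has a density. Hence $a=a'$, and so $V=V'$ and $Z=Z'$. The identity $\int\kappa m=\int Q$ then determines $\tau$. ∎

**Proof of Prop. 2.** Rotate so that $w^\circ=(b,0,\dots,0)$. Write $X=[X_1,\tilde X]$ and $w=(b-p,-\tilde w)$. Apply Thm. 1 to $\tilde X$, with penalty $n\mu$, $\zeta=(\varepsilon,X_1)$ and

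$$
\Psi(x;\zeta)=\min_p\big\{\Phi(\varepsilon+pX_1+x)+\tfrac{n\mu}2(b-p)^2\big\}.
$$

Let $\hat p$ and $\hat a$ be the optimal values of $p$ and $\|\tilde w\|$, and put $\hat\tau=\sqrt{d-1}\,\hat a/\|\hat u\|$. We obtain the exact identities

$$
v:=\varepsilon+\hat pX_1+\hat ag=\hat z+\hat\tau\hat u,\qquad\hat z=\operatorname{prox}_{\hat\tau\Phi}(v),\tag{9}
$$

$$
\langle\hat u,X_1\rangle=n\mu(b-\hat p),\qquad\langle\hat u,g\rangle=\sqrt{d-1}\,\|\hat u\|-n\mu\hat a.\tag{10}
$$

We have $(\varepsilon,X_1,g)\rightsquigarrow(\varepsilon,G_1,G_2)$ in probability. Indeed, under the product law, averages of bounded test functions and $\|g\|^2/n$ deviate with exponentially small probability, so (2) applies to them. The remaining second moments converge by the law of large numbers.

Next we bound the parameters. Whp, $\|X\|\le C\sqrt n$, and the smallest singular value of $X$ is at least $c\sqrt n$ if $\gamma<1$. Comparing $\mathcal R(\hat w)$ with $\mathcal R(w^\circ)$ therefore bounds $|\hat p|$, $\hat a$ and $\|\hat u\|/\sqrt n$ from above. Also $\|\hat u\|\ge c\sqrt n$:

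- If $\mu>0$, then $\|y\|\le\|\hat z\|+\|XX^\top\hat u\|/(n\mu)\le C\|\hat u\|$.
- If $\mu=0$, then $\|\hat u\|\ge\|\hat z\|\ge\operatorname{dist}(\varepsilon,\operatorname{range}X)\ge c\sqrt n$.

Take a subsequence with $(\hat p,\hat a,\hat\tau)\to(p,a,\tau)$. Suppose $a=0$. Then $\hat z\rightsquigarrow\varepsilon+pG_1$, which has no atoms. By Lem. 7, any joint limit of $\hat u$ is independent of $G_2$. So $\langle\hat u,g\rangle=o(n)$, contradicting (10). Hence $a,\tau>0$.

Now apply Lem. 6 with $\alpha^2=p^2+a^2$. The identity $\|v-\hat z\|^2=(d-1)\hat a^2$, together with (10) and Stein's identity, gives

$$
\mathbb E(V-J(V))^2=\gamma a^2,\qquad1-\mathbb EJ'(V)=\gamma-\mu\tau,\qquad p\,(\gamma-\mu\tau)=\mu\tau(b-p).
$$

These equations imply (3). By Lem. 8, all subsequential limits agree. ∎

## C The Law of the Ties

For a sequence with positive weights, let $\operatorname{Av}(j,k)$ be its weighted average over the indices $j,\dots,k$. Put

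$$
D_i=\inf_{k>i}\operatorname{Av}(i+1,k)-\sup_{j\le i}\operatorname{Av}(j,i).
$$

The supremum is the last value of the isotonic fit to the prefix ending at $i$. The infimum is the first value of the fit to the remaining suffix. If $D_i\ge0$, the two fits concatenate to the full fit. Conversely, a full fit that jumps at $i$ restricts to those two fits. Hence

$$
m_{i+1}-m_i=(D_i)_+.\tag{11}
$$

Call $i$ a *cut* if $D_i>0$, and call the runs between consecutive cuts *blocks*. Let $D_i^L\ge D_i$ be the same quantity using only averages of at most $L$ terms.

We first solve the local model, which is the sticky gas mentioned in Sec. 1.

**Lemma 9.** *Let $(Y_j)_{j\in\mathbb Z}$ have unit weights and increments $Y_j-Y_{j-1}=E_j-\beta$, where the $E_j$ are i.i.d. $\mathrm{Exp}(1)$ and $0\le\beta\le1$. Then $\mathbb P(D_0=0)=0$, $\mathbb P(D_0>0)=\mathbb E(D_0)_+=1-\beta$, and*

$$
\mathbb P(\{1,\dots,k\}\text{ is a block})=(1-\beta)\,\frac{(k\beta)^{k-1}e^{-k\beta}}{k!}.
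$$

*Proof.* Write $D_0=E_1-\beta-A-A'$, where

$$
A=\sup_{j\le0}\operatorname{Av}(j,0)-Y_0,\qquad A'=Y_1-\inf_{k\ge1}\operatorname{Av}(1,k).
$$

The variables $E_1,A,A'$ are independent, so $D_0$ has no atom at zero. Also, $A$ and $A'$ are nonnegative and have the same law.

Suppose $\beta<1$, so that $A$ is finite. By memorylessness,

$$
\mathbb P(D_0>0)=\mathbb E(D_0)_+=p_0:=e^{-\beta}(\mathbb Ee^{-A})^2>0.
$$

Let $\bar Y=\operatorname{Av}(1,k)$. The set $\{1,\dots,k\}$ is a block exactly when

$$
\operatorname{Av}(1,j)\ge\bar Y\ \ (1\le j\le k),\qquad
E_1>\beta+A+Y_1-\bar Y,\qquad
E_{k+1}>\beta+A''+\bar Y-Y_k,
$$

where $A''$ is the copy of $A'$ based at $k+1$. The first condition involves only $E_2,\dots,E_k$, and it implies $Y_1\ge\bar Y\ge Y_k$. Given these variables, the other two conditions have probability

$$
p_0\,e^{-\beta}e^{Y_k-Y_1}=p_0\,e^{-k\beta}e^{E_2+\dots+E_k}.
$$

The last factor cancels the density of $(E_2,\dots,E_k)$. So the block probability is $p_0e^{-k\beta}$ times the volume of the region defined by the first condition.

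That condition says that the increasing vector $(E_2+\dots+E_j)_{j\le k}$, once centered, lies in the permutahedron of the centered vector $\beta(1,\dots,k)$. In its first $k-1$ coordinates, this permutahedron has volume $k^{k-2}\beta^{k-1}$ (Postnikov, 2009). Passing to successive differences multiplies the volume by $k$, and fixing the order divides it by $k!$. The block probability is thus $p_0(k\beta)^{k-1}e^{-k\beta}/k!$.

By ergodicity, every index lies in a finite block. So the block probabilities, weighted by $k$, sum to one. The Borel distribution has mean $1/(1-\beta)$, which gives $p_0=1-\beta$. The case $\beta=1$ follows because $D_0$ decreases in $\beta$. ∎

**Proof of Thm. 3.** By (9), the clusters are the blocks of the isotonic regression in Lem. 6.

*Step 1: large clusters.* The sums $\frac1n\sum_{j\le i}\kappa_j(f_j-m_j)$ vanish at every cut, and they converge uniformly to $S$. This proves (a).

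*Step 2: spacings.* Cover a compact neighborhood of the limit $(p,a)$ by a grid of mesh $n^{-3}$, with $O(n^6)$ points. At a grid point $(p',a')$, let $v'=\varepsilon+p'X_1+a'g$.

Under the product law on the right side of (2), the $|v_i'|$ are i.i.d. Applying their CDF and sorting gives uniform order statistics $P_1<\dots<P_n$, whose spacings are i.i.d. exponentials divided by their sum. Under this law, two bounds hold up to any fixed error, except with probability $Ce^{-cn}$:

- $\max_i|P_i-i/n|$ is small, by the Dvoretzky–Kiefer–Wolfowitz inequality.
- For a compactly supported Lipschitz function of $i/n$ and a fixed window of the spacings $n(P_{i+j}-P_{i+j-1})$, the average over $i$ is close to its value for i.i.d. exponentials. This follows from Hoeffding's inequality, applied to families of disjoint windows.

A union bound and (2) show that both hold whp for the actual $g$, at all grid points simultaneously. At the grid point nearest to $(\hat p,\hat a)$, we have $\|v-v'\|=o(n^{-2})$.

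Now fix the data along an almost surely convergent subsequence. Take $t$ uniform on $(0,1)$ and $i=\lceil nt\rceil$. The rescaled spacings of $|v|$ near rank $i$ converge in law to $Q'(t)E_j$. This convergence is joint with $t$, and hence with any measurable function of $t$, because the law of $t$ is fixed.

Wherever $s$ is differentiable, $n(s_{i+j}-s_{i+j-1})\to s'(t)$. Consequently

$$
\big(n(f_{i+j}-f_i)\big)_j\ \Rightarrow\ \frac{Q'(t)}{\kappa(t)}\,(Y_j-Y_0)_j,\tag{12}
$$

where $Y$ has parameter $\beta(t)$. The same scaling limit holds jointly for the variables $nD^L_{i+j}$.

*Step 3: cuts are determined locally.* Fix $I=[t_1,t_2]\subset(0,1)$. We have

$$
0\le n(D_i)_+\le n(D_i^L)_+\le n\big(|v|_{(i+1)}-|v|_{(i)}\big).
$$

On $I$, the right side converges in law. By telescoping, its integral tends to $Q(t_2)-Q(t_1)$, which is the integral of its limit. All these variables are therefore uniformly integrable on $I$.

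By (11), Step 1 and (8),

$$
\int_{I\setminus\mathcal O}n(D_i)_+\,dt\ \to\ m(t_2)-m(t_1)=\int_{I\setminus\mathcal O}(1-\beta)\frac{Q'}\kappa\,dt.
$$

By (12) and Lem. 9, $\int_{I\setminus\mathcal O}n(D_i^L)_+\,dt$ has the same limit as $n\to\infty$ and then $L\to\infty$. So the nonnegative difference $n(D_i^L)_+-n(D_i)_+$ tends to zero in $L^1(I\setminus\mathcal O)$ in this double limit.

Suppose $D_i\le0<D_i^L$, and let $\epsilon>0$. Then either this difference exceeds $\epsilon$, or $0<nD_i^L\le\epsilon$. The second event has limiting probability $O(\epsilon)$ uniformly in $L$, since $D_0^L$ has density at most one for the walk $Y$. Hence the indicators of $D_i>0$ and $D_i^L>0$ disagree with vanishing probability.

It follows that, outside $\mathcal O$, the pattern of cuts in any fixed window around $i$ converges in law to that of $Y$. Inside $\mathcal O$, there are eventually no cuts in such a window. Letting $I$ increase to $(0,1)$ and applying Lem. 9 proves both limits in (b).

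If the second limit equals one, then $\mathcal O$ is empty and $s'=0$ almost everywhere. The first property makes $s$ absolutely continuous, so $s$ is constant. ∎

## D LSVRG Convergence Analysis

### D.1 Quadratic growth

Let $Z=J(V)$ and $U=(V-Z)/\tau$. Let $\mathcal A$ be the event that $|Z|$ is an atom of its law.

The variable $1-J'(V)$ lies in $[0,1]$. Almost surely, it equals one on $\mathcal A$ and zero on $\{U=0\}$. Since $J$ is Lipschitz and unbounded, $J'>0$ on sets of positive measure arbitrarily far from the origin. On such sets, (8) gives $J'\le1/\kappa<1$. Thus (3) implies

$$
\mathbb P(\mathcal A)<\gamma-\mu\tau<\mathbb P(U\neq0).\tag{13}
$$

**Lemma 10.** *For every $\delta>0$ there is $c>0$ such that, whp, every submatrix formed by $k\ge1$ rows of $X$ with $|k-d|\ge\delta n$ has all $\min(k,d)$ singular values at least $c\sqrt n$.*

*Proof.* Work on the event $\|X\|\le C\sqrt n$. Use an $\epsilon$-net of the unit sphere in the smaller dimension, together with the Gaussian small-ball bound. A given submatrix then has a singular value below $\epsilon\sqrt n$ with probability at most

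$$
(3/\epsilon)^{\min(k,d)}(C\epsilon)^{\max(k,d)}\le C_1^n\epsilon^{\delta n}.
$$

Choose $\epsilon$ small and sum over the $2^n$ subsets of rows. ∎

If $\mu=0$, then (13) shows that for some $\delta>0$, whp at least $(\gamma+2\delta)n$ of the weights $\hat\lambda_i$ exceed $\delta$. So (7) and Lem. 10 give, whp and for all $w$,

$$
\langle\mathcal G(w),w-\hat w\rangle\ge\mathcal R(w)-\mathcal R(\hat w)\ge c\|w-\hat w\|^2.\tag{14}
$$

For $\mu>0$, this is immediate from (7).

Write $z=y-Xw$ and $u_i=\lambda_iz_i$, where $\lambda$ are the sorted weights at $w$. The optimality condition gives

$$
\mathcal G(w)=-\tfrac1nX^\top(u-\hat u)+\mu(w-\hat w).\tag{15}
$$

### D.2 Sorted gradients in the dispersed phase

Let $m_k=|\hat z|_{(k)}$. For an odd $C$-Lipschitz function $\psi$, define

$$
\delta(\psi)=\frac1n\sum_k\big(s_km_k-\psi(m_k)\big)^2.
$$

Up to signs and order, the coordinates of $u-\psi(z)$ are $s_k|z|_{(k)}-\psi(|z|_{(k)})$. Sorting magnitudes is nonexpansive, so

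$$
\|u-\psi(z)\|\le C\|z-\hat z\|+\sqrt{n\delta(\psi)}.
$$

The vector $\hat u$ is an average of sorted subgradients at $\hat z$, so $\|\hat u-\psi(\hat z)\|\le\sqrt{n\delta(\psi)}$. By (15),

$$
\|\mathcal G(w)\|^2\le C\big(\|w-\hat w\|^2+\delta(\psi)\big).\tag{16}
$$

In the dispersed phase, $J'=(1-\beta)/\kappa$ is bounded below. Hence $\psi(x)=(J^{-1}(x)-x)/\tau$ is Lipschitz. It satisfies $\psi(m)=sm$, so Prop. 2 gives $\delta(\psi)\to0$.

**The rate for Gaussian noise and $s\in C^1[0,1]$.** Use the grid vector $v'$ from Appx. C. Its sorted magnitudes are proportional to $Q_0(P_i)$, and $(\log Q_0)'=1/\chi$, where $\chi$ is continuous on $[0,1]$.

By uniform continuity and $\hat\tau\to\tau$, there is $\epsilon>0$ such that whp

$$
\big(\log(1+\hat\tau s)\big)'(t)\,\chi(t')\le1-3\epsilon\qquad\text{whenever }|t-t'|\le\epsilon.
$$

Let $l=\lceil C\log n\rceil$. For $C$ large, the bounds

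$$
|P_i-i/n|\le\epsilon/2,\qquad P_{i+l}-P_i\ge(1-\epsilon)\,l/n\qquad\text{for all }i
$$

fail with probability at most $n^{-10}$ under the product law. By (2), they hold whp at all grid points.

Over any $l$ consecutive steps, $\log|v'|_{(i)}$ therefore increases by at least $1+\epsilon$ times the increase of $\log\kappa_i$. Let $f_i'$ and $m_i'$ be the isotonic input and fit for $v'$. Chaining these steps gives

$$
f'_j/f'_i\ge e^{-\epsilon_n}(\kappa_j/\kappa_i)^\epsilon\quad(i<j),\qquad\epsilon_n=C\log n/n.
$$

Since $\min_{j\ge i}f'_j\le m'_i\le\max_{j\le i}f'_j$, we get $|\log(m_i'/f_i')|\le\epsilon_n$. Hence $s_j-s_i\le C\log(m_j'/m_i')+C\epsilon_n$, and so

$$
0\le s_jm_j'-s_im_i'\le C(m_j'-m_i')+C\epsilon_nm_j'\qquad(i<j).
$$

Put $s_0=m_0'=0$. Define $\psi(x)=\min_{0\le k\le n}\{s_km_k'+C|x-m_k'|\}$ for $x\ge0$, and extend it to an odd function. Then $|s_km_k'-\psi(m_k')|\le C\epsilon_nm_k'$.

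The proximal map is nonexpansive, so the vectors $(m_k)$ and $(m_k')$ are within $o(n^{-2})$ of each other. Thus $\delta(\psi)\le C(\log n/n)^2$.

### D.3 Sorted gradients in the condensed phase

Suppose that $\mathcal G(w)\to0$ along a subsequence, for some points $w$. By (14), $\|w-\hat w\|\to0$, so $\|z-\hat z\|=o(\sqrt n)$. By (15),

$$
\|X^\top(u-\hat u)\|=o(n).\tag{17}
$$

Pass to a joint limit $(\hat z,\hat u,u)\rightsquigarrow(Z,U,U^\circ)$. The quantile function of $|U|$ is $(Q-m)/\tau$. Since $u$ uses sorted weights, the quantile function of $|U^\circ|$ is $sm$. These agree only if $m=f$, which fails in the condensed phase. Hence $\|u-\hat u\|\ge c\sqrt n$.

On the other hand, Lem. 7 gives $U^\circ=U$ outside $\mathcal A$. By (13), we can choose $\gamma'$ with $\mathbb P(\mathcal A)<\gamma'<\gamma$. Then $u-\hat u$ is within $o(\sqrt n)$ of a vector with at most $\gamma'n$ nonzero coordinates.

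Lem. 10 now gives $\|X^\top(u-\hat u)\|\ge cn$, contradicting (17). By the subsequence criterion, there is $c>0$ such that $\inf_w\|\mathcal G(w)\|\ge c$ whp.

### D.4 Proof of the main result

Fix an epoch. Let $\mathcal G=\mathcal G(\bar w)$, and let $\Delta_j$ be the displacement from $\bar w$ after $j$ steps. Then

$$
\Delta_{j+1}=\Delta_j-\eta(M_{i_j}\Delta_j+\mathcal G),\qquad M_i=\lambda_ix_ix_i^\top+\mu I.
$$

On the event $\|X\|\le C\sqrt n$, the average $M$ of the $M_i$ satisfies $0\preceq M\preceq CI$. Moreover $\mathbb E_i\|M_i\Delta\|^2\le Cn\|\Delta\|^2$ for every $\Delta$.

*(a)* Split $\sum_jM_{i_j}\Delta_j$ into its conditional means and a martingale. With $\eta=h/n$, this gives

$$
\|\Delta_j+j\eta\mathcal G\|_{L^2}\le Ch\max_{j'\le n}\|\Delta_{j'}\|_{L^2}\qquad(j\le n).
$$

For small $h$, it follows that $\max_j\|\Delta_j\|_{L^2}\le2h\|\mathcal G\|$ and $\|\Delta_n+h\mathcal G\|_{L^2}\le Ch^2\|\mathcal G\|$. With $R=\|\bar w-\hat w\|$, inequalities (14) and (16) yield

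$$
\begin{aligned}
\mathbb E\|\bar w+\Delta_n-\hat w\|^2
&\le(1-2ch)R^2+Ch^2\big(R\|\mathcal G\|+\|\mathcal G\|^2\big)\\
&\le(1-ch)R^2+Ch^2\delta_n
\end{aligned}
$$

for $h\le h_0$. Iterate over epochs, and conclude with

$$
\mathcal R(w)-\mathcal R(\hat w)\le\|\mathcal G(w)\|\,\|w-\hat w\|\le C(\|w-\hat w\|^2+\delta_n).
$$

*(b)* We have $\mathbb E\Delta_n=-\eta\sum_{j<n}(I-\eta M)^j\mathcal G$. For large $n$, the matrix $\eta\sum_{j<n}(I-\eta M)^j$ has all eigenvalues at least $(1-e^{-Ch})/C$. By Appx. D.3, $\|\mathcal G\|\ge c$ at every checkpoint. Therefore

$$
\mathbb E\|w_{k+1}-w_k\|^2\ge c\min(h,1)^2.
$$

The triangle inequality and (14) complete the proof of Thm. 4. ∎
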